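\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[normalem]{ulem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{To Discount or Not: A Short Existence Proof for Optimal HARQ-Based Remote Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that reports an unstable linear process over a hybrid automatic repeat request (HARQ) link must choose between repeating a lost estimate and sending a fresh one. For a static channel and a sensor running a steady-state Kalman filter, Huang, Liu, Li and Vucetic proved that a stationary and deterministic policy attains the minimum long-term mean-squared error (MSE), and that this minimum is finite, if the largest retransmission error probability times the squared spectral radius of the process is below one. Their proof sums first-passage series and then invokes a general existence theorem for average-cost Markov decision processes. In this paper, we give a short, self-contained proof under the same condition. We subtract slightly more than the candidate optimal MSE at each step of value iteration and truncate the result at zero. The iterates increase and stay below an explicit Lyapunov function, and their limit yields the optimal policy. No discounting, compactness argument, Tauberian theorem or recurrence analysis is needed.
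\end{abstract}

\section{Introduction}
A networked controller depends on state estimates that reach it over unreliable wireless links. When the process is unstable, the estimation error can grow exponentially with the age of the last delivered packet. HARQ makes a repeated packet more likely to be decoded than a new one, but the repeated packet is also older.

Huang \emph{et al.}~\cite{huang} modeled this tradeoff as a Markov decision process (MDP) with countably many states and an unbounded cost. Their main result, \cite[Theorem~1]{huang}, gives a condition under which an optimal stationary and deterministic policy exists and keeps the long-term MSE finite. It was extended to Markov channels in~\cite{huang2}, and a condition of the same form is used for HARQ design in~\cite{nadeem}.

The proof in \cite{huang} has two layers. The first studies the recurrent states of a reference policy and bounds its first-passage costs and times through an infinite linear system. The second is \cite[Corollary~7.5.10]{sennottbook}, which rests on the vanishing-discount method. That method solves a family of discounted problems, bounds their relative values, extracts a convergent subsequence, and returns to time averages by a Tauberian inequality~\cite{sennott89,cavazos}. It remains the usual route in remote estimation, see e.g.,~\cite{dutta}. The second layer can be entered more easily when one state is known to have the smallest value~\cite{sennott89,wang}, but it is still there.

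This raises a question: is the second layer needed at all? We show that it is not. The contributions are as follows:
\begin{itemize}
\item We replace the general existence theory by one increasing sequence, a value iteration truncated at zero. Its analysis takes a few lines.
\item We replace the first-passage calculations by a closed-form Lyapunov function, checked with two one-step inequalities.
\item We obtain \cite[Theorem~1]{huang} in full, in the same model and under the same condition, for all initial states and against all randomized history-dependent policies. Beyond elementary facts, the only result we quote is Gelfand's spectral radius formula.
\end{itemize}
The switching structure in \cite[Theorem~2]{huang} is a separate statement, which we neither use nor reprove.

Several ingredients are borrowed. Our Lyapunov function is a Foster-type drift function~\cite{meyn} for the reference policy of \cite[Appendix~A]{huang}. Anchoring the argument at a state of smallest value is an idea of Sennott~\cite{sennott89}. Iteration truncated at zero is the standard way to solve finite energy games~\cite{brim}. One-step inequalities are classical certificates for average costs, see \cite{allamigeon} for finite stochastic games and \cite{kordabad} for countable Markov chains. What we add is the use of the truncated iteration, with a decreasing offset, as an existence proof for this infinite MDP.

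\section{System Model}
We recall the setting of \cite{huang}.

\subsection{Dynamic Process Modeling}
The process and its measurements obey
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
where $w_k$ and $v_k$ are independent zero-mean white Gaussian noises with covariances $Q$ and $R$. The spectral radius of $A$ satisfies $\rho(A)>1$. One prediction step maps an error covariance $X$ to $f(X)\triangleq AXA^T+Q$.

\subsection{State Estimation at the Smart Sensor}
The sensor filters its measurements before sending them.
\begin{assumption}\label{as}
\normalfont
The sensor's Kalman filter is in steady state. Thus, its error covariance $\bar P_0\succeq0$ satisfies, with $F=f(\bar P_0)$,
\begin{equation}\label{riccati}
\bar P_0=F-FC^T(CFC^T+R)^{-1}CF.
\end{equation}
\end{assumption}

\section{HARQ-Based Remote Estimation}
In slot $k$, the sensor either sends its current estimate ($a_k=0$) or repeats its last packet ($a_k=1$). Let $r_k$ count the consecutive retransmissions, so that $r_k=0$ for a new packet. The channel is static, and decoding fails with probability $g(r_k)$. The outcome is fed back at once. We write
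\begin{equation}
\lambda\triangleq1-g(0),\qquad \theta\triangleq\sup_{r>0}g(r),
\end{equation}
so $\theta$ is the quantity denoted by $1-\lambda'$ in \cite{huang}.

Let $q_k$ be $k$ minus the generation slot of the newest estimate decoded by the end of slot $k$. The receiver predicts forward from that estimate, so its error covariance is $P_{k+1}=f^{q_k+1}(\bar P_0)$.

\emph{\uline{Performance Metric and Problem Formulation.}}
A policy $\pi$ chooses each action, possibly at random, from the past states, actions and feedback. The problem is
\begin{equation}\label{problem}
\min_\pi\ \limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E^\pi\left[\Tr(P_k)\right].
\end{equation}

\section{Performance-Optimal Policy}
\subsection{MDP Formulation}
Problem \eqref{problem} is the following MDP \cite[Sec.~IV-A]{huang}.

1) The state $s_k=(r_k,q_k)$ lies in $\mathbb S\triangleq\{(r,q)\in\mathbb N_0^2:r\le q\}$. We write $o\triangleq(0,0)$.

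2) The action $a_{k+1}\in\{0,1\}$ is chosen after $s_k$ is observed.

3) Under action $a$, the expected value of a function $u$ at the next state is $\Phi_au$, where
\begin{align}
\Phi_0u(r,q)&=\lambda u(0,0)+(1-\lambda)u(0,q+1),\label{phi0}\\
\Phi_1u(r,q)&=(1-g(r+1))\,u(r+1,r+1)\nonumber\\
&\quad+g(r+1)\,u(r+1,q+1).\label{phi1}
\end{align}

4) The one-stage cost is $c(q)\triangleq\Tr(f^{q+1}(\bar P_0))$. Hence, the sum in \eqref{problem} equals
\begin{equation}
J_K^\pi(s_0)\triangleq\sum_{k=0}^{K-1}\mathbb E^\pi\left[c(q_k)\right].
\end{equation}

\subsection{Existence of the Optimal Policy}
\begin{theorem}\label{main}
\normalfont
Suppose that Assumption~\ref{as} holds and
\begin{equation}\label{cond}
\theta\rho^2(A)<1.
\end{equation}
Then there are a finite number $\zeta$ and a stationary and deterministic policy $\pi^*:\mathbb S\to\{0,1\}$ such that, for every initial state $s_0$ and every policy $\pi$,
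\begin{equation}\label{claim}
\lim_{K\to\infty}\frac{J_K^{\pi^*}(s_0)}K=\zeta\le\liminf_{K\to\infty}\frac{J_K^\pi(s_0)}K.
\end{equation}
In particular, $\pi^*$ solves problem \eqref{problem} with a finite long-term MSE. Moreover, $\pi^*(q,q)=0$ for all $q$.
\end{theorem}
\begin{proof}
See Appendix~A. The degenerate case $\lambda=0$, which the proof in \cite{huang} leaves out, is completed in Appendix~B.
\end{proof}

\begin{remark}
A successful decoding always leads to a state with $r=q$. Thus, $\pi^*$ never repeats an acknowledged packet, and it is optimal whether or not the protocol permits such a repetition.
\end{remark}

\begin{remark}
The proof uses only that $c$ is nonnegative, nondecreasing and $O(\gamma^q)$ for some $\gamma>1$ with $\theta\gamma<1$. It therefore also covers the delay cost $c(q)=q+1$ of \cite[Sec.~V]{huang} whenever $\theta<1$. It does not require $g(r)<g(0)$, or that every state be recurrent under some policy.
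\end{remark}

\section{Conclusions}
We have reproved the existence of a stabilizing optimal HARQ policy for the static-channel model under condition \eqref{cond}. The proof needs one state of smallest value, one explicit Lyapunov function, and one monotone limit.

\section*{Appendix A: Proof of Theorem~\ref{main}}
Assume $\lambda>0$. For $u:\mathbb S\to[0,\infty)$, define the Bellman operator
\[
Tu(r,q)\triangleq c(q)+\min\{\Phi_0u(r,q),\Phi_1u(r,q)\}.
\]
It preserves pointwise order, and $T(u+b)=Tu+b$ for constants $b$. Let $V_K\triangleq T^K0$.

\emph{\uline{Step 1: The cost.}}
By \eqref{riccati}, $\bar P_0\preceq f(\bar P_0)$. Since $f$ preserves the semidefinite order, $c$ is nondecreasing. By \eqref{cond}, we can fix $\gamma>\rho^2(A)>1$ with $\theta\gamma<1$. Gelfand's formula $\|A^j\|^{1/j}\to\rho(A)$ \cite[Corollary~5.6.14]{horn} gives $\|A^j\|^2=O(\gamma^j)$ in the spectral norm. Therefore,
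\[
c(q)\le\|A^{q+1}\|^2\Tr(\bar P_0)+\sum_{j=0}^q\|A^j\|^2\Tr(Q)=O(\gamma^q).
\]
Rescaling $c$ does not affect the theorem, so we assume $0\le c(q)\le\gamma^q$.

\emph{\uline{Step 2: The best state.}}
Let $\mathcal M$ be the set of $u:\mathbb S\to[0,\infty)$ that are nondecreasing in $q$ and satisfy $u(q,q)\ge u(0,q)$ for all $q$. Every $u\in\mathcal M$ is smallest at $o$, because
\[
u(r,q)\ge u(r,r)\ge u(0,r)\ge u(o).
\]
Also, $T$ maps $\mathcal M$ into itself. Indeed, for $u\in\mathcal M$, the functions $c$, $\Phi_0u$ and $\Phi_1u$ are nondecreasing in $q$, and so is $Tu$. Next,
\begin{equation}\label{diag}
\Phi_1u(q,q)=u(q+1,q+1)\ge u(0,q+1)\ge\Phi_0u(q,q).
\end{equation}
As $\Phi_0u$ does not depend on $r$, it follows that $Tu(q,q)=c(q)+\Phi_0u(0,q)\ge Tu(0,q)$.

\emph{\uline{Step 3: A Lyapunov function.}}
Let $B\triangleq(1+\gamma)/(1-\theta\gamma)$, so that
\[
B=1+\gamma+\theta\gamma B,\qquad 1+\gamma B\le B^2.
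\]
With $d\triangleq B^3/\lambda$, set $W(o)\triangleq0$ and
\begin{equation}\label{W}
W(r,q)\triangleq\begin{cases}
d+B^2\gamma^r,& r=q>0,\\
d+B\gamma^q+B^3\gamma^r,& r<q.
\end{cases}
\end{equation}
For $r=q>0$, action $0$ and the identity $\lambda d=B^3$ give
\begin{align*}
TW(r,r)&\le\gamma^r+(1-\lambda)(d+B\gamma^{r+1}+B^3)\\
&\le d+(1+\gamma B)\gamma^r\le W(r,r).
\end{align*}
For $r<q$, action $1$ gives
\begin{align}
TW(r,q)&\le\gamma^q+d+B^2\gamma^{r+1}+\theta(B\gamma^{q+1}+B^3\gamma^{r+1})\nonumber\\
&=d+(1+\theta\gamma B)\gamma^q+(\gamma+\theta\gamma B)B^2\gamma^r\nonumber\\
&\le W(r,q).\label{off}
\end{align}
Hence, $TW\le W$ except at $o$, and $TW\le W+b$ everywhere with $b\triangleq TW(o)$. This gives $V_K\le T^KW\le W+Kb$, so
\begin{equation}\label{zeta}
\zeta\triangleq\liminf_{K\to\infty}V_K(o)/K
\end{equation}
is finite and nonnegative.

\emph{\uline{Step 4: The truncated iteration.}}
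Let $\zeta_n\triangleq\zeta+2^{-n}$, and define
\begin{equation}\label{iter}
h_0\triangleq0,\qquad h_{n+1}\triangleq\max\{0,\ Th_n-\zeta_n\}.
\end{equation}
Clearly, $h_{n+1}\le Th_n$. By induction, $h_n\in\mathcal M$ and $h_n\le V_n$. Since $\zeta_n$ decreases, induction also gives $h_n\le h_{n+1}$.

We claim that $h_n(o)=0$ for all $n$. Suppose that $h_{n+1}(o)>0$. By Step~2, $h_{n+1}$ is then positive everywhere, so nothing is truncated in \eqref{iter} and
\[
Th_n=h_{n+1}+\zeta_n\ge h_n+\zeta_n.
\]
Applying $T$ repeatedly, we obtain for every $K$
\[
V_{K+n}=T^KV_n\ge T^Kh_n\ge h_n+K\zeta_n\ge K\zeta_n.
\]
By \eqref{zeta}, this means $\zeta\ge\zeta_n$, a contradiction.

It follows by induction that $h_n\le W$: both sides vanish at $o$, and elsewhere $h_{n+1}\le Th_n\le TW\le W$. Thus, $h_n$ increases to a finite function $h\in\mathcal M$. At each state, $Th_n$ is a continuous function of at most four values of $h_n$. We can therefore pass to the limit in $Th_n\le h_{n+1}+\zeta_n$ and obtain
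\begin{equation}\label{acoi}
Th\le h+\zeta.
\end{equation}

\emph{\uline{Step 5: Optimality.}}
Let $\pi^*(s)$ minimize $\Phi_ah(s)$ over $a$, with ties resolved in favor of $a=0$. By \eqref{diag}, $\pi^*(q,q)=0$.

Fix $s_0$. Only finitely many states are reachable in a given number of steps, so all expectations below are finite. For every policy and every $u$, conditioning on the history and the next action gives
\begin{equation}\label{one}
\mathbb E[c(q_k)]\ge\mathbb E[Tu(s_k)]-\mathbb E[u(s_{k+1})].
\end{equation}
Take $u=V_{K-k-1}$ and sum over $0\le k<K$. The sum telescopes, and since $V_K\in\mathcal M$,
\[
J_K^\pi(s_0)\ge V_K(s_0)\ge V_K(o).
\]
By \eqref{zeta}, $\liminf_KJ_K^\pi(s_0)/K\ge\zeta$ for every $\pi$.

For $\pi^*$ and $u=h$, \eqref{one} is an equality. Summing it and using \eqref{acoi} and $h\ge0$, we have
\[
J_K^{\pi^*}(s_0)\le K\zeta+h(s_0)-\mathbb E[h(s_K)]\le K\zeta+h(s_0).
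\]
The last two bounds prove \eqref{claim}.\hfill$\blacksquare$

\section*{Appendix B: The Case $\lambda=0$}
The assumption $\lambda>0$ served only to construct $W$, which was used only to show that $\zeta$ and $\sup_nh_n$ are finite. We recover both facts when $\lambda=0$.

Let $Z\triangleq\{o,(1,1)\}$ and $d\triangleq B^3/(1-\theta)$. Set $W=0$ on $Z$ and $W(0,q)=d+B\gamma^q$ for $q\ge1$, and use \eqref{W} at all other states. For $1\le r<q$, \eqref{off} is unchanged. For $r\ge2$ and $q\ge1$, actions $0$ and $1$ give, respectively,
\begin{align*}
TW(r,r)&\le\gamma^r+d+B\gamma^{r+1}\le W(r,r),\\
TW(0,q)&\le\gamma^q+\theta(d+B\gamma^{q+1}+B^3\gamma)\\
&\le B\gamma^q+\theta d+B^3=W(0,q).
\end{align*}
Thus, $TW\le W$ outside $Z$. Taking $b=\max_ZTW$ shows that $\zeta$ is finite, and $h_n(o)=0$ follows as in Step~4.

Recall that $Th_n\le h_{n+1}+\zeta_0$. By \eqref{diag}, $Th_n(o)=c(0)+h_n(0,1)$, so $h_n(0,1)\le\zeta_0$ for all $n$. Hence, $Th_n(0,1)\le2\zeta_0$. At the state $(0,1)$, the two actions satisfy
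\begin{align*}
c(1)+\Phi_0h_n(0,1)&\ge Th_n(1,1)\ge h_{n+1}(1,1)\ge h_n(1,1),\\
c(1)+\Phi_1h_n(0,1)&\ge h_n(1,1),
\end{align*}
because $\Phi_0h_n$ does not depend on $r$ and $h_n(1,2)\ge h_n(1,1)$. Therefore, $h_n\le2\zeta_0$ on $Z$. The induction of Step~4 now gives $h_n\le W+2\zeta_0$ everywhere, and the rest of the proof applies.\hfill$\blacksquare$

\end{document}
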